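# A Sixth-Power Law Between Efficiency and Volatility in Linear Markets with Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kizilkale and Mannor showed that penalizing price movements raises the social cost of a power market with linear dynamics and a quadratic cost. Their quadratic cost stands in for a welfare loss that has a kink where supply meets demand. We determine the asymptotic trade-off for the kinked loss itself. Assume linear dynamics with additive Brownian noise, unconstrained prices, and convex production and blackout costs with Lipschitz derivatives and quadratic growth. Then the least efficiency loss achievable with volatility $V$ is $(C^*+o(1))V^{-1/6}$ as $V\to\infty$, with $C^*>0$. We identify $C^*$ through a long-run average control problem, whose value we bound in closed form. Under rank and coercivity conditions the formula extends to many agents and balance constraints, with a criterion for $C^*>0$, and it gives a lower bound for equilibria. Smooth convex costs satisfying the same conditions have loss $O(V^{-1/4})$.

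## I. INTRODUCTION

Generation and consumption of electricity respond to prices with a lag. Cho and Meyn [1] showed that such friction can produce extreme prices even in an efficient market. A market designer therefore needs to know how much efficiency must be given up to keep prices calm.

Kizilkale and Mannor [2] posed this question in continuous time. A regulator chooses the rate of change $u$ of the price, and volatility is $\mathbb E\int u_t^2dt$. The social loss at demand $d$ and supply $s$ is
$$-v\min(d,s)+c(s)+c_{bo}(s-d). \tag{1}$$
For their trade-off theorem they take linear dynamics, replace (1) by a quadratic function, and add a penalty $ru^2$. The theorem states that the optimal social cost, net of the penalty, increases with $r$. Mohan, Mannor and Kizilkale [3] treated discrete-time linear quadratic regulators and showed that the achievable pairs of volatility and efficiency form a convex region. These theorems concern quadratic costs and give no rate. Related trade-offs in other market models appear in [4], [5].

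The limit $r\to0$ is a cheap control problem, classical for quadratic costs [6], [7]. The closest work in method is that of Cai, Rosenbaum and Tankov. They bound small-cost tracking problems from below by localizing to a time-average control problem [8], and give matching strategies in many examples [9]. Recent tracking results include [10], [11]. In these tracking problems the control changes a position or its speed. In a market with friction it changes an acceleration. Moreover, the target here is the solution of a singular control problem, and the weights on the tracking error can vanish.

We prove that, with linear dynamics and the loss (1) under assumption **A4** below,
$$(\text{least efficiency loss})^6\times\text{volatility}\ \longrightarrow\ (C^*)^6\in(0,\infty)$$
as the permitted volatility grows. Near full efficiency, halving the loss thus takes 64 times the volatility. The exponent comes from the kink, and smooth surrogates satisfying our assumptions understate the loss by a power of $V$.

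We take the localization idea from [8]. Using the integral of the price as a control is a device of singular control [12]. The main additional steps are a delay estimate that needs no regularity of the target, and a gluing argument that attains the local value without solving the local problem.

Sec. II gives the model, and Sec. III studies the first-best and local problems. Sec. IV states the trade-off theorems, including an elementary extension of the monotonicity in [2] to nonlinear dynamics. Sec. V treats strategic agents, and Sec. VI concludes. The longer proofs are in the appendices.

## II. MODEL

Let $W$ be a multidimensional standard Wiener process with augmented filtration $(\mathcal F_t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $\mathcal H$ be the space of progressively measurable processes, of the appropriate dimension, with $\|u\|^2=\mathbb E\int_0^T|u_t|^2dt<\infty$. We write $\|\cdot\|_2$ for the $L^2(\Omega)$ norm and $y^\pm=\max(\pm y,0)$. Constants $C$ may change from line to line.

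The quantities $x_t\in\mathbb R^n$ and prices $p_t\in\mathbb R^m$ start from deterministic values and follow
$$dx_t=f(x_t,p_t)dt+\Sigma\,dW_t,\qquad dp_t=u_tdt,\qquad u\in\mathcal H. \tag{2}$$
As in the trade-off theorem of [2], neither $p$ nor $u$ is capped. The loss function is
$$g(x,p)=g_0(x,p)+\sum_{i=1}^k(Lx)_i^-, \tag{3}$$
where the $k\ge0$ coordinates of $Lx$ are reserves, weighted by the value of unserved demand. Social cost and volatility are
$$J(u)=\mathbb E\int_0^Tg(x_t,p_t)dt,\qquad \mathcal V(u)=\|u\|^2.$$
Set
$$J^*=\inf_uJ(u),\qquad F(V)=\inf\{J(u):\mathcal V(u)\le V\}.$$
We call $J(u)-J^*$ the *efficiency loss*.

**A1:** $f$ is $C^1$ with bounded derivatives, $\nabla g_0$ is $M$-Lipschitz, and no row of $S:=L\Sigma$ is zero.

**A2:** $f(x,p)=Ax+Bp+h$, and $\Gamma:=LB$ has rank $k$.

The rank condition says that prices can steer each reserve. Put $\Gamma^\dagger=\Gamma^\top(\Gamma\Gamma^\top)^{-1}$. Terms containing $\Gamma^\dagger$ are zero when $k=0$.

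**A3:** $g_0$ is convex and depends only on $x$, the loss $g$ is bounded below, and for some $c_0,C_0>0$,
$$g(z+Bw)\ge c_0|w|^2-C_0(1+|z|^2)\qquad\text{for all }z,w.$$

Prices are absent from $g$ here because payments cancel in the social cost. Our main example is the market of [2], with the following conditions on its costs.

**A4:** $x=(d,s)^\top$, $m=1$, $g$ is given by (1), and
$$dd_t=(a_dd_t-b_dp_t+h_d)dt+\sigma_ddW^d_t,\qquad ds_t=(a_ss_t+b_sp_t+h_s)dt+\sigma_sdW^s_t,$$
with $v,b_d,b_s,\sigma_d,\sigma_s>0$. The functions $c,c_{bo}$ are nonnegative and convex with Lipschitz derivatives, and $c_{bo}=0$ on $[0,\infty)$. The function $c$ grows at least quadratically at $+\infty$, and at least one of $c,c_{bo}$ does so at $-\infty$.

**A4** implies **A1**–**A3**. Take $L=v(-1,1)$, $B=(-b_d,b_s)^\top$ and $g_0=-vd+c(s)+c_{bo}(s-d)$. Then
$$\Gamma=v\beta,\quad |S|=v\sigma,\qquad\text{where }\ \beta=b_d+b_s,\quad\sigma^2=\sigma_d^2+\sigma_s^2.$$
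The bounds in **A3** follow from $g\ge c(s)-vs+c_{bo}(s-d)$, since adding $Bw$ raises $s$ by $b_sw$ and $s-d$ by $\beta w$.

## III. CENTRALIZED CONTROL FORMULATION

Throughout this section **A1**–**A3** hold. For $r>0$ the functional $J+r\mathcal V$ is continuous, strictly convex and coercive. It therefore has a unique minimizer $u_r$.

### A. The First-Best Problem

Let $\Sigma'=\Sigma-B\Gamma^\dagger S$, so that $L\Sigma'=0$. For $w\in\mathcal H$ define $x=x[w]$ by
$$x_t=z_t+Bw_t,\qquad dz_t=(Ax_t+h)dt+\Sigma'dW_t,\qquad z_0=x_0. \tag{4}$$
The functional $\mathcal J(w)=\mathbb E\int_0^Tg(x_t[w])dt$ is convex, and it is Lipschitz on bounded sets. A control $u$ in (2) corresponds to
$$w_t=\int_0^tp_\tau d\tau+\Gamma^\dagger SW_t. \tag{5}$$
Such processes are dense in $\mathcal H$, so $\inf\mathcal J=J^*$.

For $\theta\in[0,1]^k$ define the nonnegative sublinear function
$$\rho_\theta(y)=\sum_i\big(\theta_iy_i^++(1-\theta_i)y_i^-\big)=\sum_iy_i^-+\theta\cdot y.$$

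**Lemma III.1.** *We have $\|w\|^2+\|x[w]\|^2\le C(1+\mathcal J(w)^+)$, and $\mathcal J$ has a minimizer $w^*$. Let $x^*=x[w^*]$. There is a progressively measurable $\theta_t\in[0,1]^k$ with $\rho_{\theta_t}(Lx_t^*)=0$ such that, for all $w$ and $x=x[w]$,*
$$\mathcal J(w)-J^*=\mathbb E\int_0^T\big[\rho_{\theta_t}(Lx_t)+D_t(x_t)\big]dt, \tag{6}$$
*where $D_t(x)=g_0(x)-g_0(x_t^*)-\nabla g_0(x_t^*)\cdot(x-x_t^*)\ge0$. Moreover, $dt\otimes d\mathbb P$-almost everywhere,*
$$B^\top(\gamma_t+A^\top\lambda_t)=0,\quad\text{where }\ \gamma_t=\nabla g_0(x^*_t)-L^\top\theta_t,\quad \lambda_t=\mathbb E_t\int_t^Te^{A^\top(\tau-t)}\gamma_\tau d\tau. \tag{7}$$

*Proof.* By **A3** and (4),
$$c_0\,\mathbb E\int_0^t|w|^2\le\mathcal J(w)+C+C_0\int_0^t\mathbb E|z_\tau|^2d\tau,\qquad \mathbb E|z_t|^2\le C\Big(1+\mathbb E\int_0^t|w|^2\Big).$$
Gronwall's inequality gives the bound, and hence a minimizer.

We use the sum and chain rules for subdifferentials of continuous convex functions [13, Ch. I]. The subgradients of $x\mapsto\mathbb E\int g(x_t)dt$ at $x^*$ are the processes $\gamma=\nabla g_0(x^*)-L^\top\theta$ with $\theta_t\in[0,1]^k$ and $\rho_{\theta_t}(Lx^*_t)=0$. One of them is orthogonal to $x[w]-x^*$ for every $w$. Subtracting $\mathbb E\int\gamma\cdot(x-x^*)dt=0$ from $\mathcal J(w)-J^*$ gives (6). Finally,
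$$x_t[w^*+w]-x^*_t=Bw_t+\int_0^te^{A(t-\tau)}ABw_\tau d\tau,$$
so Fubini's theorem turns the orthogonality into (7). ∎

We call $\theta_t$ the *scarcity process*. Its $i$th coordinate is 0 when the first-best reserve $i$ is positive and 1 when it is negative.

Fix a smooth probability density $\omega$ with compact support in $(0,1)$, and let $\omega_\delta(t)=\delta^{-1}\omega(t/\delta)$. Processes are extended by zero to negative times, so convolution with $\omega_\delta$ preserves adaptedness.

**Lemma III.2.** *For small $\delta>0$ there is an adapted $\bar w$ with smooth paths such that*
$$\bar w_0=0,\quad\dot{\bar w}_0=p_0,\quad\|\bar w\|\le C,\quad\|\ddot{\bar w}\|\le C\delta^{-2},\quad\mathcal J(\bar w)\le J^*+C\delta.$$

*Proof.* Let $w^\tau_t=w^*_{t-\tau}$ and $x^\tau=x[w^\tau]$. For $t\ge\tau$ write
$$x_t^\tau-x^*_{t-\tau}=\Sigma'(W_t-W_{t-\tau})+e_t.$$
By (4), with all integrals taken in time,
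$$e_t=\int_0^\tau(Ax^\tau+h)+A\Sigma'\Big(\int_{t-\tau}^tW-\int_0^\tau W\Big)+\int_\tau^tAe.$$
Gronwall's inequality gives $\sup_t\|e_t\|_2\le C\tau$. Since $L\Sigma'=0$,
$$g(x^\tau_t)-g(x^*_{t-\tau})\le\nabla g_0(x^*_{t-\tau})\cdot(x_t^\tau-x^*_{t-\tau})+\tfrac M2|x_t^\tau-x^*_{t-\tau}|^2+C|e_t|.$$
The Wiener increment contributes zero to the mean of the first term on the right. Integrate over $[\tau,T]$. The cost of $x^\tau$ on $[0,\tau]$ is $O(\tau)$, and $g$ is bounded below, so $\mathcal J(w^\tau)\le J^*+C\tau$.

Jensen's inequality now gives $\mathcal J(\omega_\delta*w^*)\le J^*+C\delta$. Take $\bar w_t=(\omega_\delta*w^*)_t+p_0te^{-t/\delta}$. The added term has norm $O(\delta^{3/2})$, and its second derivative has norm $O(\delta^{-1/2})$. Young's inequality gives $\|\omega_\delta''*w^*\|\le C\delta^{-2}$. ∎

### B. The Local Problem

Let $k\ge1$. On short intervals the reserves will be compared with the system
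$$dY_t=P_tdt+S\,dW_t,\qquad dP_t=U_tdt,\qquad \ell_\theta(Y,U)=\rho_\theta(Y)+|\Gamma^\dagger U|^2 \tag{8}$$
in $\mathbb R^k$. For constant $\theta\in[0,1]^k$ define
$$\Lambda_R(\theta)=\frac1R\inf\,\mathbb E\int_0^R\ell_\theta(Y_t,U_t)dt,\qquad\Lambda(\theta)=\sup_{R>0}\Lambda_R(\theta).$$
The infimum is over square-integrable progressively measurable $U$ and all deterministic $(Y_0,P_0)$. The feedback $U=-Y-2P$ shows that $\Lambda$ is bounded.

Suppose (8) holds on $[t,t+R]$, and both $\theta$ and the state at time $t$ are $\mathcal F_t$-measurable. Freezing the past of $W$ gives
$$\mathbb E_t\int_t^{t+R}\ell_\theta\,d\tau\ge R\Lambda_R(\theta). \tag{9}$$
Hence $R\Lambda_R$ is nonnegative and superadditive, and $\Lambda_R\to\Lambda$ as $R\to\infty$.

Each $\Lambda_R$ is an infimum of affine functions of $\theta$, so it is concave and upper semicontinuous. A finite concave function on a polytope is lower semicontinuous [14, Theorem 10.2]. Thus $\Lambda_R$ is continuous, and $\Lambda$ is concave and lower semicontinuous.

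**Definition III.1.** A *stable policy* is a solution of (8) on $[0,\infty)$ with deterministic initial state and $\sup_t(\|Y_t\|_2+\|P_t\|_2)<\infty$. Its *cost* is $\limsup_{R\to\infty}R^{-1}\mathbb E\int_0^R\ell_\theta\,dt$.

**Theorem III.3.** *For every $\theta\in[0,1]^k$, the infimum of the costs of stable policies is $\Lambda(\theta)$. The function $\Lambda$ is continuous.*

*Proof.* See Appendix I.

Let $\Lambda^\circ$ denote $\Lambda$ for the scalar problem with $S=\Gamma=1$. Whenever $k=1$,
$$\Lambda(\theta)=\big(|S|^8/|\Gamma|^2\big)^{1/7}\Lambda^\circ(\theta). \tag{10}$$
To see this, condition on the components of $W$ orthogonal to $S$, and substitute $Y_t=a\hat Y_{|S|^2t/a^2}$ with $a^7=|S|^8/|\Gamma|^2$.

## IV. EFFICIENCY–VOLATILITY TRADE-OFF

### A. Strict Monotonicity

The qualitative trade-off needs neither linearity nor convexity. The next statement contains the centralized trade-off theorem of [2]. Its first step is the standard exchange argument.

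**Theorem IV.1.** *Suppose **A1** holds, $0<r_1<r_2$, and $u_i$ minimizes $J+r_i\mathcal V$. Then either $u_1=u_2=0$, or $J(u_1)<J(u_2)$ and $\mathcal V(u_1)>\mathcal V(u_2)$.*

*Proof.* Let $\Delta=\mathcal V(u_1)-\mathcal V(u_2)$. Optimality gives $r_1\Delta\le J(u_2)-J(u_1)\le r_2\Delta$. So $\Delta\ge0$, and we are done if $\Delta>0$. If $\Delta=0$, then $u_1$ is optimal for both coefficients.

The state under the control $au_1$ is pathwise $C^1$ in $a$, with derivative bounded by $C\int_0^T|u_1|dt$. Each $(Lx)_i$ has quadratic variation $|S_i|^2t$, where the row $S_i$ is nonzero. By the occupation formula it spends zero time at the origin. Dominated convergence shows that $a\mapsto J(au_1)$ is differentiable at 1. Its derivative equals $-2r_i\mathcal V(u_1)$ for both $i$, so $\mathcal V(u_1)=\mathcal V(u_2)=0$. ∎

### B. The Sixth-Power Law

The exponent can be guessed by scaling. Noise moves a reserve by $\epsilon$ in time $\epsilon^2$. Undoing this takes a price excursion of size $\epsilon^{-1}$, hence $|u|\approx\epsilon^{-3}$. At a kink the loss is of order $\epsilon$, while the volatility is of order $\epsilon^{-6}$. Our main theorem makes this exact.

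**Theorem IV.2.** *Suppose **A1**–**A3** hold. For $k\ge1$ let*
$$\mathcal K=\mathbb E\int_0^T\Lambda(\theta_t)dt,\qquad C^*=6(\mathcal K/7)^{7/6}.$$

*(i) If $k\ge1$, then as $r\to0$ and $V\to\infty$,*
$$J(u_r)-J^*=\big(\tfrac67\mathcal K+o(1)\big)r^{1/7},\qquad\mathcal V(u_r)=\big(\tfrac17\mathcal K+o(1)\big)r^{-6/7},$$
$$F(V)-J^*=(C^*+o(1))\,V^{-1/6}.$$

*(ii) If $k\ge1$, then $\mathcal K>0$ if and only if $\theta_t\notin\{0,1\}^k$ on a set of positive $dt\otimes d\mathbb P$ measure. In that case $J(u_r)$ is strictly increasing and $\mathcal V(u_r)$ is strictly decreasing on $r>0$.*

*(iii) If $k=0$, then $F(V)-J^*=O(V^{-1/4})$.*

*Proof.* See Appendix II.

Part (iii) covers every quadratic surrogate that satisfies **A3**; we do not claim that its exponent is sharp. For the loss (1), the condition in (ii) always holds. Put $\kappa(\theta)=6(\Lambda^\circ(\theta)/7)^{7/6}$.

**Theorem IV.3.** *Under **A4**, for every horizon $T>0$ and every initial state,*
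$$\lim_{V\to\infty}V^{1/6}\big(F(V)-J^*\big)=v\Big(\frac{\sigma^4}{\beta}\Big)^{1/3}\Big(\mathbb E\int_0^T\kappa(\theta_t)^{6/7}dt\Big)^{7/6}>0.$$
*If also $a_d=a_s$, then $\bar s_t=(b_sd_t+b_ds_t)/\beta$ is a Gaussian process unaffected by the control, and $\theta_t$ is the projection of $(b_dv+b_sc'(\bar s_t))/(v\beta)$ onto $[0,1]$.*

*Proof.* See Appendix III.

### C. Closed Form Bounds

The function $\kappa$ does not depend on the market. It vanishes at 0 and 1, and satisfies the following bounds in between.

**Theorem IV.4.** *Let $0<\theta<1$, and let $\varphi$ be the standard normal density evaluated at its $\theta$-quantile. Then*
$$\frac{\sqrt3}2\,\varphi\,\Big[1+\frac{25}{48}\Big(\frac{\theta(1-\theta)}{\varphi^2}-1\Big)\Big]^{-1/6}\le\kappa(\theta)\le\frac{\sqrt3}2\,\varphi.$$
*Moreover, $0.342<\kappa(1/2)<0.346$.*

*Proof.* See Appendix IV.

The dynamics simulated in [2, Sec. IV] have $a_d=a_s$ and $b_d=b_s$. There $\theta_t$ is close to $1/2$ whenever the marginal production cost is small compared with $v$.

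## V. DECENTRALIZED CONTROL FORMULATION

In the game of [2], each agent steers a bid parameter, and volatility is the sum of the agents' squared adjustments. Accordingly, let agent $i$ control the coordinate $p^i$ in (2). A clearing price that is affine in the bids can be absorbed into $B$ and $h$, and each consumer's shortage can have its own row of $L$. By a *profile* we mean any choice of strategies whose realized actions form a process $u\in\mathcal H$. The agents' objectives are arbitrary.

**Corollary 1.** *Suppose **A1**–**A3** hold, $k\ge1$ and $\mathcal K>0$. There is $c_1>0$ such that every profile satisfies*
$$J(u)-J^*\ge c_1(1+\mathcal V(u))^{-1/6}.$$
*Along any sequence of profiles with $J\to J^*$,*
$$\liminf\,(J-J^*)^6\,\mathcal V\ge(C^*)^6.$$
*Equality holds along $u_r$ as $r\to0$, and $u_r$ is an open-loop Nash equilibrium when agent $i$ minimizes $J(u)+r\|u^i\|^2$.*

*Proof.* We have $J(u)\ge F(\mathcal V(u))$, and $F$ is nonincreasing. Theorem IV.2(i) gives the first bound. This bound forces $\mathcal V\to\infty$ when $J\to J^*$, so the same theorem gives the second bound and the equality. A unilateral deviation changes the deviator's cost by the change in $J+r\mathcal V$, which $u_r$ minimizes. ∎

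The last game charges each agent for the losses of the others, as in Groves [15]. Without such charges, monotonicity in $r$ can fail along equilibria. For example, let two agents start from $p_0=0$ with running costs $(p^i-1)^2+2p^j+r(u^i)^2$, $j\ne i$. The open-loop equilibrium is
$$p^i_t=1-\frac{\cosh((T-t)/\sqrt r)}{\cosh(T/\sqrt r)}.$$
Its total state cost $\int_0^T\sum_i((p^i_t)^2+1)dt$ strictly decreases in $r$. This is why Corollary 1 is stated in terms of realized volatility.

## VI. CONCLUSION

Under **A4**, the least efficiency loss decays exactly as $V^{-1/6}$. The constant is determined by the value of power, the noise, the price response and the first-best scarcity process. The same formula holds for many reserves under **A1**–**A3**, and strategic behaviour cannot improve on it.

The law is asymptotic, and its proof uses linear dynamics and uncapped prices. For nonlinear dynamics we have proved only strict monotonicity. The rate under price caps and a closed form for $\kappa$ are left open.

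## APPENDIX I: PROOF OF THEOREM III.3

Every stable policy costs at least $\lim_R\Lambda_R=\Lambda$. We construct nearly optimal ones. In Steps 1 and 2 we assume $\theta\in(0,1)^k$, so that $\rho_\theta(Y)$ dominates a positive multiple of $|Y|$. These steps apply to any positive definite quadratic control cost.

*Step 1: nearly optimal trajectories are small.* Let $R\to\infty$ along the factorials. For each $R$ choose $(Y,P,U)$ on $[0,R]$ with average cost at most $\Lambda+1/R$. We claim that
$$\sup_{t\le R}\|P_t\|_2=o(R),\qquad\sup_{t\le R}\|Y_t\|_2=o(R^2). \tag{11}$$

Fix $\eta>0$ and an integer $R_0$ with $\Lambda_{R_0}\ge\Lambda-\eta$. Choose a triple on $[0,R_0]$ with average cost at most $\Lambda+\eta$. Restart it on each interval $[jR_0,(j+1)R_0)$, driven by the increments of $W$ there, and call the result $(\tilde Y,\tilde P,\tilde U)$.

The midpoint of $(Y,P,U)$ and $(\tilde Y,\tilde P,\tilde U)$ satisfies (8) within each interval. By (9), its average cost is at least $\Lambda-\eta$. For large $R$, convexity of $\rho_\theta$ and the parallelogram identity give
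$$\mathbb E\int_0^R|\Gamma^\dagger(U-\tilde U)|^2dt\le8\eta R.$$
The pieces of $\tilde U$ are independent, so
$$\|P_t-\mathbb EP_t\|_2\le C\sqrt\eta\,R+C_\eta\sqrt R.$$
Since $\eta$ is arbitrary, (11) holds for $P-\mathbb EP$. By integration it holds for $Y-\mathbb EY$.

For the means, consider $\tau\mapsto R^{-2}\mathbb EY_{R\tau}$ on $[0,1]$. These functions tend to zero in $L^1$, and their second derivatives $\mathbb EU_{R\tau}$ are bounded in $L^2$. They are therefore bounded in $H^2(0,1)$, and by compact embedding they tend to zero in $C^1$. This proves (11).

*Step 2: gluing.* Fix $a\in(0,1/2)$ and put $t_j=j(1-a)R$. Let $(Y^j,P^j,U^j)$ be a copy on $[t_j,t_j+R]$ of the triple $(Y,P,U)$ from Step 1, driven by $W-W_{t_j}$. Choose a smooth partition of unity $(\chi_j)$ on $[0,\infty)$ subordinate to these intervals, with $|\chi_j'|\le C/(aR)$ and $|\chi_j''|\le C/(aR)^2$. Set
$$Y=\sum_j\chi_jY^j,\qquad P=\sum_j(\chi_jP^j+\chi_j'Y^j),\qquad U=\sum_j(\chi_jU^j+2\chi_j'P^j+\chi_j''Y^j).$$
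Since $\sum\chi_j=1$ and $\sum\chi_j'=0$, this triple satisfies (8). It is a stable policy.

By (11), $\sup_t\|U_t-\sum_j\chi_jU^j_t\|_2\to0$ as $R\to\infty$. By convexity and nonnegativity of $\ell_\theta$, the cost is at most $\Lambda/(1-a)+o(1)$. Let $R\to\infty$ and then $a\to0$.

*Step 3: boundary values of $\theta$.* Let $I=\{i:0<\theta_i<1\}$. Let $N$ be the linear map that extends a vector in $\mathbb R^I$ to the $U\in\mathbb R^k$ with least $|\Gamma^\dagger U|$. The problem in the coordinates $I$, with control cost $|\Gamma^\dagger NU_I|^2$, has value at most $\Lambda(\theta)$. Take a nearly optimal stable policy $(Y^I,P^I,U^I)$ for it. If $I$ is empty, this term is absent.

Put $y_i=0$ on $I$, $y_i=b$ if $\theta_i=0$, and $y_i=-b$ if $\theta_i=1$. Let $(Y',P')$ start at $(y,0)$ and follow (8) with noise matrix $S-NS_I$ and feedback
$$U'=-a^2(Y'-y)-2aP'.$$
Its $I$-coordinates vanish, and Brownian scaling gives $\sup_t\mathbb E|U'_t|^2=O(a^3)$.

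Then $Y=NY^I+Y'$ defines a stable policy. The process $Y-y$ does not depend on $b$, and a coordinate $i\notin I$ contributes at most $\mathbb E(Y_i-y_i)^2/(4b)$ to $\mathbb E\rho_\theta(Y)$. Taking $a$ small and then $b$ large proves the first assertion.

A finite cost of a stable policy is Lipschitz in $\theta$, because $\rho_\theta(Y)-\rho_{\theta'}(Y)=(\theta-\theta')\cdot Y$. Thus $\Lambda$ is also upper semicontinuous, and hence continuous. ∎

## APPENDIX II: PROOF OF THEOREM IV.2

For (iii), apply Lemma III.2. When $k=0$, the process $\bar w$ has the form (5) with $u=\ddot{\bar w}$. Its loss is $O(\delta)$ and its volatility is $O(\delta^{-4})$.

Now let $k\ge1$, $r=\epsilon^7$ and $\Psi(r)=\min(J+r\mathcal V)-J^*$. We first prove
$$\Psi(\epsilon^7)/\epsilon\to\mathcal K. \tag{12}$$

### A. Lower Bound

Let $u=u_r$. Since $J(u)\le J(0)$, Lemma III.1 bounds $\|x\|$ uniformly in $r$. Fix $R>0$ and $\eta\in(0,1/2)$. Divide $[0,T]$ at the points $t_j=jR\epsilon^2$, and discard the last incomplete block. On block $j$ put
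$$y_t=Lx_t-\int_{t_j}^tL(Ax_\tau+h)d\tau.$$
Over the retained blocks, $\|y-Lx\|\le CR\epsilon^2$. With $t=t_j+\epsilon^2\tau$, the processes
$$Y_\tau=\epsilon^{-1}y_t,\qquad P_\tau=\epsilon\Gamma p_t,\qquad U_\tau=\epsilon^3\Gamma u_t$$
satisfy (8) for a rescaled Wiener process. Using (6), $D_t\ge0$ and $|\Gamma^\dagger\Gamma u|\le|u|$, we get
$$\frac{\Psi(r)}\epsilon\ge\epsilon^2\sum_j\mathbb EG_j-CR\epsilon,\qquad G_j=\mathbb E_{t_j}\int_0^R\ell_{\theta_t}(Y_\tau,U_\tau)d\tau. \tag{13}$$

We next freeze $\theta$. On block $j$, let $\bar\theta=\bar\theta_j$ be the time average of $\theta$ over the preceding block, with $\bar\theta_0=0$. Then $\bar\theta_j$ is $\mathcal F_{t_j}$-measurable and $\|\theta-\bar\theta\|\to0$.

Let $I$ be the set of coordinates of $\bar\theta_j$ that lie in $[\eta,1-\eta]$. Obtain $\bar\theta_j^\eta$ by rounding the other coordinates to the nearer of 0 and 1. Let $H_j$ be $G_j$ with $\theta_t$ replaced by $\bar\theta_j$ and with the terms $i\notin I$ of $\rho$ deleted. Sending the initial values of those coordinates to the appropriate infinity in (9) gives
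$$H_j\ge R\Lambda_R(\bar\theta_j^\eta). \tag{14}$$

Condition on $\mathcal F_{t_j}$, and let constants depend on $R$ and $\eta$. The process $Y_\tau$ is the affine function $Y_0+\tau P_0$ plus a remainder of $L^2$ norm at most $C(1+H_j^{1/2})$. The $L^1$ norm of $Y_I$ is at most $H_j/\eta$. All norms on affine functions are equivalent, so
$$\Big(\mathbb E_{t_j}\int_0^R|Y_I|^2d\tau\Big)^{1/2}\le C(1+H_j).$$
Put $\Delta_j^2=\mathbb E_{t_j}\int_0^R|\theta_t-\bar\theta_j|^2d\tau$. By Cauchy–Schwarz,
$$G_j\ge\max\{0,\ H_j-C\Delta_j(1+H_j)\}\ge R\Lambda_R(\bar\theta_j^\eta)-C'\Delta_j.$$
The last step uses (14) if $C\Delta_j\le1$, and only the boundedness of $\Lambda_R$ otherwise.

Finally, $\epsilon^2\sum_j\mathbb E\Delta_j\le(T/R)^{1/2}\|\theta-\bar\theta\|\to0$. In (13) let $\epsilon\to0$ and then $\eta\to0$. Uniform continuity of $\Lambda_R$ gives
$$\liminf\Psi(r)/\epsilon\ge\mathbb E\int_0^T\Lambda_R(\theta_t)dt.$$
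The right side tends to $\mathcal K$ as $R\to\infty$, by bounded convergence.

### B. Upper Bound

*Step 1: a fast correction.* Fix $\eta>0$. By Theorem III.3 and compactness, there is a finite family of stable policies such that, for each $\vartheta\in[0,1]^k$, some member costs at most $\Lambda(\vartheta)+\eta$.

Let $\bar\theta$ be an adapted $[0,1]^k$-valued step process on a fixed finite partition $(t_j)$ of $[0,T]$. At $t_j$ select the best member of the family for $\bar\theta_{t_j}$, and drive it by $\epsilon^{-1}(W_{t_j+\epsilon^2\tau}-W_{t_j})$. For $t=t_j+\epsilon^2\tau<t_{j+1}$ set
$$y_t=\epsilon Y_\tau,\qquad\pi_t=\epsilon^{-1}P_\tau,\qquad\hat u_t=\epsilon^{-3}U_\tau.$$

To join the pieces, add to $Y$ on $0\le\tau\le1$ a cubic polynomial, and add its derivatives to $P$ and $U$. Choose it to match the inherited state at $\tau=0$ (the zero state when $j=0$) and to vanish with its derivative at $\tau=1$. Its coefficients are $\mathcal F_{t_j}$-measurable, with second moments bounded in terms of the family alone. So it changes the rescaled cost of each piece by $O(1)$, over a rescaled length of order $\epsilon^{-2}$.

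For small $\epsilon$ we obtain
$$dy=\pi\,dt+S\,dW,\qquad d\pi=\hat u\,dt,\qquad y_0=\pi_0=0,\qquad\|y\|\le C_\eta\epsilon,$$
with $C_\eta$ independent of $\bar\theta$. Each selection is independent of the later Wiener increments. Therefore
$$\limsup_{\epsilon\to0}\frac1\epsilon\,\mathbb E\int_0^T\big[\rho_{\theta_t}(y_t)+r|\Gamma^\dagger\hat u_t|^2\big]dt\le\mathbb E\int_0^T\Lambda(\bar\theta_t)dt+T\eta+C_\eta\|\theta-\bar\theta\|. \tag{15}$$
Fix $\bar\theta$ so that the right side is at most $\mathcal K+(T+1)\eta$. In particular $\|\hat u\|=O(\epsilon^{-3})$.

*Step 2: superposition.* Take $\bar w$ from Lemma III.2 with $\delta=\epsilon^{5/4}$. Solve the linear system
$$\hat w=\Gamma^\dagger(y-L\zeta),\qquad e=\zeta+B\hat w,\qquad\dot\zeta=Ae,\qquad\zeta_0=0.$$
Then $x[\bar w+\hat w]=x[\bar w]+e$ and $Le=y$. The norms of $\hat w,e,\zeta,\dot\zeta$ are $O(\epsilon)$.

The function $D_t$ is nonnegative with $M$-Lipschitz gradient. Hence $|\nabla D_t|^2\le2MD_t$, which gives $D_t(x+e)\le2D_t(x)+M|e|^2$. By (6) and subadditivity of $\rho_\theta$,
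$$\mathcal J(\bar w+\hat w)-J^*\le2(\mathcal J(\bar w)-J^*)+M\|e\|^2+\mathbb E\int_0^T\rho_{\theta_t}(y_t)dt. \tag{16}$$
The first two terms on the right are $o(\epsilon)$.

Now put $w=\bar w+\Gamma^\dagger(y-L\,\omega_\delta*\zeta)$. It differs from $\bar w+\hat w$ by $O(\delta\epsilon)$ in norm, so the two costs differ by $o(\epsilon)$. The process $w-\Gamma^\dagger SW$ starts at 0 with derivative $p_0$, and its second derivative $u$ satisfies
$$\|u-\Gamma^\dagger\hat u\|=O(\delta^{-2})=O(\epsilon^{-5/2}).$$
Thus $w$ has the form (5), and $r\|u\|^2=r\|\Gamma^\dagger\hat u\|^2+O(\epsilon^{3/2})$. With (15) and (16), this gives $\limsup\Psi(r)/\epsilon\le\mathcal K+(T+1)\eta$. Letting $\eta\to0$ proves (12).

### C. Parts (i) and (ii)

For $a>0$ we have $\Psi(ar)\le\Psi(r)+(a-1)r\mathcal V(u_r)$. Divide by $r^{1/7}$, use (12), and let $a\to1$ from each side. This gives $r^{6/7}\mathcal V(u_r)\to\mathcal K/7$, and the formula for $J(u_r)$ follows.

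Suppose $\mathcal K>0$ and take $r=(\mathcal K/(7V))^{7/6}$. Then
$$F(V)-J^*\ge\Psi(r)-rV=(C^*+o(1))V^{-1/6}.$$
For fixed $a>1$, the control $u_{ar}$ has volatility at most $V$ when $V$ is large. Letting $a\downarrow1$ gives the matching upper bound. If $\mathcal K=0$, use $u_r$ with $r=V^{-7/6}$. This proves (i).

If $\theta\in\{0,1\}^k$, taking $U=0$ and sending $Y_0$ to infinity in the appropriate orthant gives $\Lambda_R(\theta)=0$. If $0<\theta_i<1$, keep only coordinate $i$ and use $|\Gamma^\dagger U|\ge|U_i|/|\Gamma_i|$, where $\Gamma_i$ is the $i$th row. Then (10) and Theorem IV.4 give $\Lambda(\theta)>0$. (The proof of Theorem IV.4 does not use the present theorem.) This proves the criterion in (ii).

Suppose $u_r=0$ for some $r$. For every $u$ and $0<a<1$, convexity gives
$$J(u)-J(0)\ge\frac{J(au)-J(0)}a\ge-ra\mathcal V(u).$$
So $J(0)=J^*$, which forces $\mathcal K=0$. When $\mathcal K>0$, Theorem IV.1 therefore gives strict monotonicity. ∎

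## APPENDIX III: PROOF OF THEOREM IV.3

The formula follows from Theorem IV.2(i) and (10). We prove positivity. All processes below are the first-best ones, and we omit the stars.

*Step 1: a linear bound.* Fix $t$. Compare $w$ with the process that is set to zero after $t$ on an arbitrary event in $\mathcal F_t$. Optimality gives
$$\mathbb E_t\int_t^Tg(x_\tau)d\tau\le C(1+|z_t|^2).$$
The Gronwall argument of Lemma III.1, applied conditionally, gives the same bound for $\mathbb E_t\int_t^T|x_\tau|^2d\tau$. Hence $|\lambda_t|\le C(1+|z_t|)$.

Since $\gamma_t\in\partial g(x_t)$, equation (7) gives $g(z_t)\ge g(x_t)+\lambda_t\cdot ABw_t$. By **A3**, it follows that $|w_t|\le C(1+|z_t|)$ almost everywhere. A pathwise Gronwall estimate in (4) then gives, almost everywhere,
$$|x_t|\le C\big(1+\max_{\tau\le t}|W_\tau|\big). \tag{17}$$

*Step 2: full support.* Since $(b_s,b_d)B=0$, the process $\bar s=(b_sd+b_ds)/\beta$ equals $(b_s,b_d)z/\beta$. It is a continuous Itô process with a constant nonzero noise coefficient, and its drift obeys the bound (17).

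Beneš's criterion states that the stochastic exponential of a progressively measurable integrand obeying this bound is a martingale [16, Corollary 3.5.16]. By Girsanov's theorem, $\bar s$ is a nondegenerate Brownian motion under an equivalent measure. So $\bar s_T$ has full support.

*Step 3: interior scarcity.* Equation (7) reads
$$v\beta\theta_t=b_dv+b_sc'(s_t)+\beta c_{bo}'(s_t-d_t)+(AB)^\top\lambda_t. \tag{18}$$
By **A4** there is a nonempty open interval $O$ on which $v/3<c'<2v/3$. Consider the event
$$E_t=\{\bar s_t\in O,\ |(AB)^\top\lambda_t|<b_sv/3\}.$$
We have $\|\lambda_t\|_2\to0$ as $t\to T$, and $\mathbb P(\bar s_T\in O)>0$. Thus $\mathbb P(E_t)>0$ for all $t$ near $T$.

Note that $s=\bar s+b_s(s-d)/\beta$. On $E_t$ we have two implications.

- If $s_t\ge d_t$, then $c'(s_t)>v/3$ and $c_{bo}'(s_t-d_t)=0$. By (18), $\theta_t>0$, which forces $s_t\le d_t$.
- If $s_t\le d_t$, then $c'(s_t)<2v/3$ and $c_{bo}'(s_t-d_t)\le0$. By (18), $\theta_t<1$, which forces $s_t\ge d_t$.

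Hence $s_t=d_t$ and $0<\theta_t<1$ on $E_t$, up to a $dt\otimes d\mathbb P$ null set. Theorem IV.2(ii) gives $\mathcal K>0$.

Finally, let $a_d=a_s=a$. Then $\bar s$ solves a closed linear equation that does not involve the price. By (7),
$$B^\top\lambda_t=-a\,\mathbb E_t\int_t^Te^{a(\tau-t)}B^\top\lambda_\tau d\tau,$$
so $B^\top\lambda=0$ by Gronwall's inequality, and the last term of (18) vanishes. Let $\vartheta_t=(b_dv+b_sc'(\bar s_t))/(v\beta)$. Equation (18) gives $\theta_t=\vartheta_t$ if $s_t=d_t$. It gives $\theta_t=0\ge\vartheta_t$ if $s_t>d_t$, and $\theta_t=1\le\vartheta_t$ if $s_t<d_t$. ∎

## APPENDIX IV: PROOF OF THEOREM IV.4

Consider the scalar system (8) with $S=1$ and running cost $\rho_\theta(Y)+\alpha U^2$. By (10), its value is $\alpha^{1/7}\Lambda^\circ(\theta)$.

Let $(Y^0,P^0)$ be the stationary Gaussian solution under $U^0=-Y^0-\sqrt2P^0$. Its initial state is independent of $W$ and is added to the filtration. The Lyapunov equation gives
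$$\varsigma^2:=\mathbb E(Y^0)^2=\frac3{2\sqrt2},\qquad\mathbb E(U^0)^2=\frac{\varsigma^2}3.$$
Let $q$ be the normal $\theta$-quantile and put $\xi_t=\theta-\mathbf 1\{Y^0_t<\varsigma q\}$. Then $\mathbb E\xi_t=0$, $\mathbb E\xi_tY^0_t=\varsigma\varphi$, and $\rho_\theta(y)\ge\xi_ty$ for every $y$.

*Upper bound.* The same feedback, centred at $-\varsigma q$, is a stable policy with cost $\varsigma\varphi+\alpha\varsigma^2/3$. For $\alpha=\varphi/(2\varsigma)$ this gives $\alpha^{1/7}\Lambda^\circ\le\frac76\varsigma\varphi$. Hence
$$\kappa(\theta)\le(\varsigma^8/3)^{1/6}\varphi=\frac{\sqrt3}2\varphi.$$

*Lower bound.* Write $b=\sqrt2\tau$. The response of $Y^0$ to a unit noise impulse is $e^{-b/2}(\cos\frac b2+\sin\frac b2)$. Integrating its square gives
$$\psi(\tau)^2:=\varsigma^{-2}\operatorname{Var}(\mathbb E_tY^0_{t+\tau})=\tfrac13e^{-b}(2+\sin b+\cos b).$$
The numbers $a_j=\int_0^\infty\tau\psi(\tau)^jd\tau$ decrease in $j$. Direct integration gives $a_2=5/12$ and $a_4=499/3600$, and Cauchy–Schwarz gives $a_3^2\le a_2a_4$.

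In the probabilists' Hermite polynomials $\mathrm{He}_j$,
$$\xi_t=\varphi\sum_{j\ge1}\frac{\mathrm{He}_{j-1}(q)}{j!}\,\mathrm{He}_j(Y^0_t/\varsigma),\qquad\sum_{j\ge1}\frac{\mathrm{He}_{j-1}(q)^2}{j!}=\frac{\theta(1-\theta)}{\varphi^2}. \tag{19}$$
Conditioning the $j$th term of $\xi_{t+\tau}$ on $\mathcal F_t$ keeps it in the $j$th Gaussian chaos and multiplies its norm by $\psi(\tau)^j$. So the stationary processes
$$\mu_t=\int_0^\infty\mathbb E_t\xi_{t+\tau}\,d\tau,\qquad\nu_t=\int_0^\infty\tau\,\mathbb E_t\xi_{t+\tau}\,d\tau$$
are well defined in $L^2$.

The equation for the conditional mean of $Y^0$ gives $\int_0^\infty\tau\,\mathbb E_tY^0_{t+\tau}d\tau=-U^0_t$. Thus the first chaos of $\nu$ is $-(\varphi/\varsigma)U^0$. Orthogonality of the chaoses and Minkowski's inequality yield
$$\mathbb E\nu U^0=-\frac{\varsigma\varphi}3,\qquad\mathbb E\nu^2\le\frac{\varphi^2}3(1+\varrho),\qquad\varrho:=3\sum_{j\ge2}a_j^2\,\frac{\mathrm{He}_{j-1}(q)^2}{j!}.$$

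Take any stable policy of finite cost and let $Z=Y-Y^0$, so that $\ddot Z=U-U^0$. The processes $\mu_t+\int_0^t\xi$ and $\nu_t+\int_0^t\mu$ are square-integrable martingales. Therefore
$$\mathbb E\big[\mu Z+\nu\dot Z\big]_0^R=\mathbb E\int_0^R(\nu\ddot Z-\xi Z)dt,$$
and the left side is bounded in $R$. It follows that
$$\frac1R\,\mathbb E\int_0^R\big[\rho_\theta(Y)+\alpha U^2\big]dt\ge\frac43\varsigma\varphi+\frac1R\,\mathbb E\int_0^R(\nu U+\alpha U^2)dt-O(1/R).$$
Since $\nu U+\alpha U^2\ge-\nu^2/(4\alpha)$, Theorem III.3 gives
$$\alpha^{1/7}\Lambda^\circ\ge\frac43\varsigma\varphi-\frac{\varphi^2(1+\varrho)}{12\alpha}.$$
For $\alpha=(1+\varrho)\varphi/(2\varsigma)$ the right side is $\frac76\varsigma\varphi$. Hence
$$\kappa(\theta)\ge\frac{\sqrt3}2\varphi\,(1+\varrho)^{-1/6}.$$

The general bound follows from $a_j\le5/12$ and (19). For $\theta=1/2$ we have $q=0$ and $\varphi^2=1/(2\pi)$, so
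$$\varrho\le3\Big[\frac{a_2a_4}6+a_4^2\Big(\frac\pi2-\frac76\Big)\Big]<0.053.$$
Since $\sqrt{3/(8\pi)}=0.3454\ldots$, this gives $0.342<\kappa(1/2)<0.346$. ∎
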